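# Resonant Suppression of Chaos in Recurrent Neural Networks: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic stimulus can entrain a chaotic random neural network, and numerical work indicates that it does so most easily at a nonzero frequency. We prove that this resonance exists at every gain $g>1$. We assume Gaussian couplings, an odd sigmoidal response function such as $\tanh$, and a smooth zero-mean waveform without plateaus, applied with random phases. At low frequency $\omega$ the critical amplitude is $I_0-(y_c+o(1))\,\omega^{2/3}$, and at high frequency it grows at least linearly. The coefficient $y_c>0$ is an explicit combination of Gaussian averages times one universal number, defined by a Painlevé-type equation. Above the low-frequency curve, a large finite network with Gaussian initial data converges, with high probability, to a stable periodic orbit. Just below the curve, the infinite network has a positive Lyapunov exponent and persistent trial-to-trial variability. We do not assume that the mean-field dynamics become stationary.

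---

Cortical activity becomes less variable when a stimulus appears [1]. Random recurrent networks offer an explanation: strong coupling makes them chaotic [2], and a sufficiently strong input removes the chaos [3,4,5]. For periodic input, Rajan, Abbott and Sompolinsky [4] solved the stationary mean-field equations numerically and found a further effect. The amplitude needed for entrainment first falls with frequency and then rises, although neither the neurons nor their spontaneous activity have a preferred frequency. The dip has since been seen in related models [6,7]. To our knowledge its existence has not been proved and its shape is not known. Here we prove that it is present at every gain above the onset of chaos, and we find the exact low-frequency asymptotics of the phase boundary.

We consider the network
$$\frac{dx_i}{dt}=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I\,S(\omega t+\theta_i). \tag{1}$$
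The $J_{ij}$ are independent $N(0,g^2/N)$ variables with $g>1$, and the phases $\theta_i$ are independent and uniform. The function $\phi$ is odd, smooth, and bounded together with its derivatives. It satisfies $\phi'>0$, $\phi'(0)=1$, and $\phi''<0$ on $(0,\infty)$. The waveform $S$ is smooth and $2\pi$-periodic, has mean zero, and has level sets of measure zero. The choice $\phi=\tanh$, $S=\cos$ is the model of [4] with $r_0=1$.

A *trial* is a solution with i.i.d. $N(0,\sigma^2)$ initial data, independent of $J$ and $\theta$, where $\sigma>0$ is fixed. We write $\|v\|^2=N^{-1}\sum v_i^2$, and "with high probability" refers to $N\to\infty$.

The network is *entrained* if there are $C,\gamma>0$, independent of $N$, such that the following holds with high probability. Eq. 1 has an exponentially stable solution $x^*$ of period $2\pi/\omega$, and two independent trials $x,x'$ both stay within $Ce^{-\gamma t}$ of $x^*(t)$ for all $t\ge0$.

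The network is *chaotic* if
$$\liminf_{t\to\infty}\lim_{N\to\infty}\|x(t)-x'(t)\|>0\quad\text{and}\quad \liminf_{t\to\infty}\frac1t\log\lim_{N\to\infty}\|\delta(t)\|>0 .$$
Here $\delta$ solves the linearized equation along $x$, with independent standard Gaussian initial data, and the limits in $N$ are in probability. A chaotic network is not entrained. The critical amplitude $I_c(\omega)$ is the infimum of those $I$ for which the network is entrained at every larger amplitude.

Two ingredients enter the result. The first is static. Let $\bar x=IS(\theta)+\sqrt q\,z$, where $z$ is standard Gaussian and $q=g^2E\phi(\bar x)^2$, and put $\chi_0(I)=g^2E\phi'(\bar x)^2$. By Lemma 1, there is a unique $I_0$ with $\chi_0(I_0)=1$, and $\chi_0'(I_0)<0$. This is the usual stability threshold for constant input. At $I=I_0$, set
$$b_1=\tfrac12g^2E\phi''(\bar x)^2,\qquad b_2=\tfrac12g^2I_0^2\,E\big[\phi'(\bar x)^2S'(\theta)^2\big].$$

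The second ingredient does not depend on the network. By Lemma 5, for each real $\mu$ there is exactly one constant $\alpha$ for which
$$U''+\mu U-U^2+X^2=\alpha,\qquad U(0)=U'(0)=0 \tag{2}$$
has a global solution with $U'(X)/X$ nonnegative and bounded. Call this solution $U_\mu$, and let $\Lambda(\mu)$ be the top eigenvalue of $d^2/dX^2+\mu-2U_\mu$ on $L^2(\mathbb R)$. The same lemma gives a number $\mu_c\in(0,\infty)$ such that $\Lambda<0$ below $\mu_c$ and $\Lambda>0$ above it.

**Theorem.** *Let $g>1$, let $\phi$ and $S$ be as above, and put*
$$y_c=\mu_c\,\frac{(b_1b_2)^{1/3}}{|\chi_0'(I_0)|}.$$

*(a) Let $y<y_c$. For all small $\omega>0$, the network is entrained at every $I\ge I_0-y\omega^{2/3}$.*

*(b) Let $y_c<y_1<y_2$. For all small $\omega>0$, the network is chaotic whenever $y_1\omega^{2/3}\le I_0-I\le y_2\omega^{2/3}$.*

*(c) There is $c>0$ such that, for all large $\omega$, the network is not entrained at any $I\le c\omega$.*

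*Consequently*
$$I_c(\omega)=I_0-(y_c+o(1))\,\omega^{2/3}\quad(\omega\to0),\qquad I_c(\omega)\to\infty\quad(\omega\to\infty).$$
*The infimum of $I_c$ is therefore smaller than $I_0$, and it is approached only at frequencies bounded away from zero and infinity.*

The exponent can be anticipated as follows. Let $u$ be half the mean-square displacement of the recurrent input over a lag $\tau$. Near $I_0$ the mean-field equation balances $u''$, $u^2$ and $\omega^2\tau^2$, which gives $\tau\sim\omega^{-1/3}$ and $u\sim\omega^{2/3}$. Over this lag the gains $\phi'(x_i)$ decorrelate by an amount of order $u$, and the growth rate of perturbations drops by the same order. Low-pass filtering of the stimulus costs only $O(\omega^2)$.

The proof must justify this for dynamics that are not known to become stationary. We show that their long-time behavior is governed by a constrained parabolic equation, and we find a Lyapunov functional for that equation which works exactly up to $\mu_c$. The last step returns to finite $N$.

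We begin with constant input. For a bounded random variable $s\not\equiv0$ independent of $z$, put
$$f(q)=g^2E\phi(Is+\sqrt q z)^2,\qquad \chi(q)=g^2E\phi'(Is+\sqrt qz)^2 .$$
The first part of the next lemma is the Latała–Guerra argument [8].

**Lemma 1.** *For $I>0$, the ratio $f(q)/q$ is strictly decreasing, the equation $f(q)=q$ has a unique root $q_*$, and $f'(q_*)<1$. Moreover $\chi_0'<0$, $\chi_0(0+)>1$ and $\chi_0(\infty)=0$.*

*Proof.* Gaussian smoothing preserves the class of even functions that are monotone on $(0,\infty)$. Hence $\partial_If>0$ and $\partial_I\chi<0$. The operator $\mathcal S=I\partial_I+2q\partial_q$ acts under the expectation as $x\,d/dx$. Concavity of $\phi$ on $(0,\infty)$ therefore gives $\mathcal Sf<2f$ and $\mathcal S\chi<0$.

It follows that $qf'<f$, which proves the first sentence. Implicit differentiation gives $r:=I\partial_Iq_*/(2q_*)\in(0,1)$, so
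$$I\chi_0'=(1-r)I\partial_I\chi+r\,\mathcal S\chi<0 .$$
As $I\to0$, $q_*$ tends to the positive root $q_0$ of the equation with $I=0$. The strict Gaussian Poincaré inequality gives $q_0=f(q_0)<q_0\chi(q_0)$. Finally, $S(\theta)$ has no atoms and $\phi'$ vanishes at infinity, so $\sup_xE\phi'(x+IS(\theta))^2\to0$ as $I\to\infty$. ∎

To describe the large-$N$ dynamics, take a probability space $\Omega$ generated by a uniform phase $\theta$ and an independent separable Gaussian Hilbert space $H=H_0\oplus H_1$. Both summands are infinite-dimensional, and $|\cdot|$ denotes the $L^2$ norm. Fix a linear map $\mathcal J:L^2(\Omega)\to H_1$ such that $\mathcal J/g$ is an isometry.

A *computation* starts from $(\theta_i)$ and finitely many independent standard Gaussian vectors. Each of its finitely many steps either multiplies a vector by $J$ or applies, coordinatewise, a continuous function of linear growth to earlier vectors. Its *limit* is obtained by performing the same steps in $L^2(\Omega)$, with $\mathcal J$ in place of $J$ and the Gaussian inputs in $H_0$. The following fact is standard [9,10].

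**Lemma 2.** *The joint empirical law of a computation converges in probability, with second moments, to the law of its limit. The same holds at fixed times for trials and their linearizations.*

*Proof.* Suppose $J$ has been applied to vectors $f_1,\dots,f_j$ with orthonormal limits. From the next vector to be multiplied, subtract the combination of $f_1,\dots,f_j$ given by the $L^2$ projection of its limit. If the remainder has limit zero it may be dropped, since $\|J\|_{\rm op}\le3g$ with high probability.

Otherwise, condition on all earlier vectors. On the orthogonal complement of $f_1,\dots,f_j$, the matrix $J$ retains its original law. The image of the remainder is thus, up to $o(1)$, an independent Gaussian vector with the required variance. Induction and the law of large numbers give the first claim.

For the second, use Euler's scheme and Gronwall's inequality. We identify diagonal matrices with vectors. The one non-Lipschitz term, in the linearized equation, is controlled by
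$$\|Dv\|\le K\|D\|+\|v1_{|v|>K}\|\qquad(|D_i|\le1), \tag{3}$$
where $v$ is the Euler iterate, whose limit is Gaussian with bounded variance. ∎

The passive response to the stimulus is $m_t=IS_\omega(\omega t+\theta)$, where
$$S_\omega(\vartheta)=\int_0^\infty e^{-r}S(\vartheta-\omega r)\,dr=S(\vartheta-\omega)+O(\omega^2).$$
The mean-field equation and its linearization are ordinary differential equations in $H$:
$$\dot\xi=-\xi+\mathcal J\phi(x),\qquad \dot\delta=-\delta+\mathcal J(\phi'(x)\delta),\qquad x_t=m_t+\xi_t. \tag{4}$$
A trial corresponds to $\xi_0\in H_0$ with $|\xi_0|=\sigma$, and with $m_t$ replaced by $m_t-e^{-t}m_0$. From now on $f,\chi,q_*$ refer to $s=S_\omega(\theta)$. Thus $\chi_*:=\chi(q_*)=\chi_0(I)+O(\omega^2)$.

An *entire solution* is a bounded solution $\xi$ defined for all $t\in\mathbb R$, for any Gaussian space $H$ and any isometry $\mathcal J/g:L^2(\Omega)\to H$. We use the following compactness property. Time shifts can be absorbed in $\theta$, and Eq. 4 bounds the first two derivatives of $\xi$ and $\delta$. So, for a bounded sequence of shifted solutions with convergent parameters, the covariance kernels and their mixed derivatives converge locally uniformly along a subsequence.

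The limit again solves Eq. 4. To see this, realize the limiting kernels by Gaussian processes, define $\mathcal J$ on the span of the $\phi(x_t)$ and $\phi'(x_t)\delta_t$ by Eq. 4, and extend it after enlarging $H$. In particular, late-time limits of a trial are entire solutions.

For an entire solution put
$$q_t=|\xi_t|^2,\qquad a_t=|\dot\xi_t|^2,\qquad u(t,s)=\tfrac12|\xi_t-\xi_s|^2,$$
$$G(t,s)=\tfrac12g^2E(\phi(x_t)-\phi(x_s))^2,\qquad W(t,s)=g^2E\phi'(x_t)\phi'(x_s).$$
Let $\mathcal D=(1+\partial_t)(1+\partial_s)$. Taking inner products in Eq. 4 gives the exact identities
$$\dot q+q+a=f(q),\qquad \mathcal Du=G-\bar a,\qquad \bar a=\tfrac12(a_t+a_s). \tag{5}$$
On bounded functions the inverse of $\mathcal D$ is $Qv(t,s)=Ev(t-r,s-r')$, where $r,r'$ are independent exponential variables of mean one. Thus $Q$ is one step of a random walk running backward in both times.

Let $I$ lie in a compact subset of $(0,\infty)$ and let $\omega$ be small. By Lemma 1 and Eq. 5, $q_t\le q_*$. Also $f(q)-q\ge c(q_*-q)$ on $[0,q_*]$, so
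$$0\le h_t:=q_*-q_t\le\int_0^\infty e^{-cr}a_{t-r}\,dr. \tag{6}$$

We regard $G$ and $W$ as functions of $u,q_t,q_s$ and $\vartheta=\omega\tau$, where $\tau=t-s$. The admissible triples $(u,q_t,q_s)$ form a convex set, on which Gaussian integration by parts gives bounded derivatives of all orders. In particular
$$\partial_uG=W,\qquad \partial_uW=-g^2E\phi''(x_t)\phi''(x_s),$$
and the two $q$-derivatives of $G$ vanish at $(0,q_*,q_*,0)$. For any such two-time average, the first $\vartheta$-derivative vanishes at $\vartheta=0$, because it is the integral of a total derivative in $\theta$. With $h=h_t+h_s$, Taylor's formula gives
$$\begin{aligned}G&=\chi_*u-\tilde b_1u^2+\tilde b_2\vartheta^2+O\big(u^3+u\vartheta^2+|\vartheta|^3+h(u+h+\vartheta^2)\big),\\ W&=\chi_*-2\tilde b_1u+O(u^2+\vartheta^2+h),\end{aligned} \tag{7}$$
where $\tilde b_i\to b_i$ as $(I,\omega)\to(I_0,0)$.

We also need global bounds. Let $\phi_v(x)=E\phi(x+\sqrt vz)$. This function is odd, increasing, and strictly concave on $(0,\infty)$, so $|\phi_v(x)|$ decreases with $v$. For Gaussian $\xi,\xi'$ with variance $q_*$ and covariance $P$, the Hermite expansion reads
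$$F(P):=g^2E\phi(m_0+\xi)\phi(m_0+\xi')=\sum_jF_jP^j,\qquad F_j=\frac{g^2}{j!}E\,\phi_{q_*}^{(j)}(m_0)^2 .$$
Here $F_0,F_2>0$, $F(q_*)=q_*$ and $F'(q_*)=\chi_*$. For $0\le u\le2q_*$ we have $q_*^j-(q_*-u)^j\le jq_*^{j-1}u$. Keeping the term $j=2$ exactly, and using Cauchy–Schwarz for $W$, we obtain
$$G\le\chi_*u-F_2u^2+C\big(\vartheta^2+h(u+h)\big),\qquad c\le W\le\chi_*+Ch. \tag{8}$$

The natural small parameter is
$$\varepsilon=(b_1b_2\,\omega^2)^{1/6}.$$

**Lemma 3.** *Let $I$ lie in a compact subset of $(0,\infty)$, and suppose $\chi_*\le1+B\varepsilon^2$ for a fixed $B$. For small $\omega$, every entire solution satisfies $a_t+h_t\le C\varepsilon^4$.*

*Proof.* Let $A=\sup_ta_t$. We first show that $A\to0$ as $\omega\to0$. By compactness, it suffices to show that entire solutions are constant when $\omega=0$ and $\chi_*\le1$.

Let $\zeta$ be the point of least norm in the closed convex hull of $\{\xi_t\}$, and let $P=|\zeta|^2$. Then $\langle\xi_t,\zeta\rangle\ge P$ and $P\le q_t\le q_*$. Put $\Xi=\phi_{q_*-P}(m_0+\zeta)$, so that $|\mathcal J\Xi|^2=F(P)$. The average $E[\phi(x_t)\Xi]$ increases with the covariance of $\xi_t$ and $\zeta$. Lowering that covariance to $P$ gives
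$$E[\phi(x_t)\Xi]\ge E[\phi_{q_t-P}(m_0+\zeta)\,\Xi]\ge E\Xi^2 .$$
Integrating Eq. 4 yields $\langle\xi_t,\mathcal J\Xi\rangle\ge F(P)$, and the same inequality holds for $\zeta$. By Cauchy–Schwarz, $P\ge F(P)$. But $F$ is strictly convex with $F'(q_*)\le1$, so $F(P)>P$ on $[0,q_*)$. Thus $P=q_*$ and $\xi_t\equiv\zeta$.

Now put $\eta^2=\varepsilon^2+A$. Eqs. 6 and 8 give $G\le(1-\eta^2)u+C\eta^4(1+\eta^2\tau^2)$. Since $Q\tau^2=\tau^2+2$,
$$u\le(1-\eta^2)Qu+C\eta^4(1+\eta^2\tau^2)-Q\bar a .$$
Dropping the last term and iterating gives $u\le C\eta^2(1+\eta^2\tau^2)$.

Next keep that term, replace $1-\eta^2$ by $1$, and iterate $n=\lfloor\eta^{-2}\rfloor$ times from the diagonal, where $u=0$. This gives $\sum_{j=1}^nQ^j\bar a(t,t)\le C\eta^2$. The sum equals $\int_0^\infty a_{t-r}\Pr(\mathrm{Poisson}(r)<n)\,dr$. Hence $\int a\le C\eta^2$ over every interval of length $n/2$.

Since $|\dot q|\le Ch_t+a_t$, Eq. 6 then gives $\int\dot q^2\le CA\eta^2\le C\eta^4$ over such intervals. To pass from averages to pointwise values, we use Gaussian integration by parts:
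$$g^2E[\phi'(x_t)^2v^2]=\chi(q_t)|v|^2+O(\langle\xi_t,v\rangle^2)\qquad(v\in H). \tag{9}$$
Differentiating Eq. 4 and taking squared norms, we find
$$\dot a+|\ddot\xi|^2=(\chi(q)-1)a+O(\dot q^2+\omega^2)\le C(\eta^2a+\dot q^2+\eta^6).$$
Every interval $[t-n/2,t]$ contains a point where $a\le C\eta^4$. Integrating from that point gives $a_t\le C\eta^4$. Thus $A\le C(\varepsilon^2+A)^2$, and because $A$ is small, $A\le C\varepsilon^4$. ∎

We can now take the scaling limit. Let $\omega\to0$ with $(\chi_*-1)/\varepsilon^2\to\mu\in\mathbb R$. For any sequence of entire solutions, set
$$T=\varepsilon^2t,\qquad X=\varepsilon(t-s),\qquad U_\varepsilon(T,X)=b_1u(t,s)/\varepsilon^2 .$$
Then $\mathcal D=1+\varepsilon^2(\partial_T-\partial_X^2-\varepsilon\partial_T\partial_X)$.

Lemma 3 gives $|\partial_XU_\varepsilon|\le C|X|$ and $|\partial_t\partial_su|\le C\varepsilon^4$. Eqs. 5 and 7 then show that $\partial_TU_\varepsilon$ is locally bounded. Along a subsequence, $U_\varepsilon$ converges locally uniformly and $b_1a_{T/\varepsilon^2}/\varepsilon^4$ converges weakly. In the sense of distributions, the limits satisfy
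$$U_T=U_{XX}+\mu U-U^2+X^2-\alpha(T),\qquad U(T,0)=0. \tag{10}$$

We call a solution on $\mathbb R^2$ a *profile* if it is nonnegative and even in $X$, with $|U_X|\le C|X|$ and $|\alpha|\le C$. All the limits above are profiles with a common constant $C$. The unknown $\alpha$ enforces the constraint at $X=0$, so the usual comparison principle does not apply between different profiles.

Write $V=\mu-2U$ and $w=U_X$. Then
$$w_T=w_{XX}+Vw+2X. \tag{11}$$
By interior parabolic estimates, $w$ is a classical solution whose derivatives are polynomially bounded in $X$, uniformly in $T$.

Let $\mathcal P(T,T')$ be the propagator of $\partial_T=\partial_X^2+V$. By Eqs. 7 and 8, $W=1+\varepsilon^2(V+o(1))$ locally uniformly, and $W\le1+C\varepsilon^2$ everywhere. One step of $Q$ lowers $T$ by $\varepsilon^2$ on average, and changes $X$ by a centered variable of variance $2\varepsilon^2$. Donsker's theorem and the Feynman–Kac formula therefore give
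$$(QW)^{\lfloor M/\varepsilon^2\rfloor}v\,(T,X)\longrightarrow\big[\mathcal P(T,T-M)\,v(T-M,\cdot)\big](X), \tag{12}$$
locally uniformly. Here $QW$ is the operator $v\mapsto Q(Wv)$. The function $v$ may be a constant, or the indicator of a rectangle whose time interval contains $T-M$ in its interior.

The next three lemmas analyze Eq. 10. The first uses the method of moving planes [11].

**Lemma 4.** *Every profile satisfies $U\ge|X|/2$ for $|X|\ge R$, and $w\ge cX/(1+X^2)$ for $X\ge0$. Here $R$ depends only on bounds for $\mu$ and $\alpha$, and $c>0$ only on $\mu$ and $C$.*

*Proof.* For large $X_0$, the function $\frac12X_0(T-T_0)(1-(X-X_0)^2)$ is a subsolution of the differential equation in Eq. 10 on $[T_0,T_0+1]\times[X_0-1,X_0+1]$. It vanishes on the parabolic boundary, which proves the first bound.

We use the following maximum principle. Suppose $v_T\ge v_{XX}-\kappa v$ on $\mathbb R\times[X_0,\infty)$, where $\kappa(T,X)\ge1$. If $v\ge0$ at $X_0$ and $v$ is polynomially bounded in $X$, uniformly in $T$, then $v\ge0$. This follows by adding small multiples of $e^{-T}+\cosh X$.

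For $l>0$ and $X\ge0$, let $v^l=U(T,l+X)-U(T,l-X)$. The term $\alpha$ cancels, leaving
$$v^l_T=v^l_{XX}+\big(\mu-U(T,l+X)-U(T,l-X)\big)v^l+4lX .$$
The coefficient of $v^l$ is at most $-1$ when $l+X\ge R'$, for some $R'$. So $v^l\ge0$ for $l\ge R'$.

Suppose $v^l\ge0$ for some $l>0$. The coefficient is at least $-C(1+X^2)$, and the maximum principle improves the bound to $v^l\ge c_lX/(1+X^2)$ with $c_l>0$. Since $|\partial_lv^l|\le CX$ on $[0,R']$, nonnegativity on that interval persists for nearby $l$. The maximum principle extends it to $X\ge R'$.

The set of $l>0$ with $v^l\ge0$ is thus nonempty, open and closed. Hence $w\ge0$ for $X\geq0$. The same improvement, applied to Eq. 11, gives the second bound. ∎

**Lemma 5.** *For each $\mu$ there is exactly one time-independent profile $U_\mu$. There is $\mu_c\in(0,\infty)$ such that $\Lambda(\mu)<0$ for $\mu<\mu_c$ and $\Lambda(\mu)>0$ for $\mu>\mu_c$.*

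*Proof.* With $v=U-\mu/2$, $w=v'$ and $\beta=\mu^2/4-\alpha$, Eq. 2 becomes
$$v''=v^2-X^2-\beta,\qquad w''=2(vw-X).$$

*Existence.* Call $\alpha>0$ *low* if $w$ has a positive zero. Call it *high* if, before any such zero, there is a point where $w>1$, $w'>0$ and $v>X$. These three inequalities persist once they hold, so the two sets are disjoint. Both sets are open; for the low set, a first zero of $w$ is simple because $w''<0$ there.

Small $\alpha$ are low, since $w\sim-X^3/3$ when $\alpha=0$. If $\beta\le-\beta_0$, for a large absolute constant $\beta_0$, then $v''\ge v^2+|\beta|/2$ on $[0,\sqrt{|\beta|/2}]$. Whatever $v(0)$ is, $v$ then blows up by $X=C|\beta|^{-1/4}$, so $\alpha$ is high.

Some $\alpha\le\mu^2/4+\beta_0$ is therefore neither low nor high. For this $\alpha$ we have $w>0$. Also $v-X$ never reaches $1+|v(0)|+\sqrt{|\beta|}$, since at a first crossing $w\ge1$ and $w'>0$. So the solution is global, with $U\le C(1+X)$ and $w'\le C(1+X)$. These bounds imply $w\le CX$.

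*Ordering and uniqueness.* Consider two stationary profiles, possibly with different $\mu$. We claim that $v_2(0)\ge v_1(0)$ and $\beta_2\ge\beta_1$ imply $v_2\ge v_1$.

The function $d=(v_1-v_2)_+$ vanishes at $0$ and satisfies $d''\ge(v_1+v_2)d$. It therefore decays exponentially, and $\int_0^\infty[d'^2+(v_1+v_2)d^2]\le0$. On the other hand, expanding $\int w_i^2((d/w_i)')^2\ge0$ gives
$$\int_0^\infty(d'^2+2v_id^2)\ge\int_0^\infty\frac{2Xd^2}{w_i}\qquad(i=1,2).$$
Averaging over $i$ shows that $d=0$, which proves the claim. If in addition $v_1(0)=v_2(0)$, then $0\le(v_2-v_1)''(0)=\beta_1-\beta_2$. So the two solutions coincide.

*A single change of sign.* Suppose $\Lambda(\mu_1)\le0$ and $\mu_2<\mu_1$. Then $v_2(0)>v_1(0)$. If $\beta_2\le\beta_1$, the function $d=(v_2-v_1)_+$ satisfies $d''-2v_1d\ge d^2$ on $\mathbb R$. Testing against the positive ground state $\psi_1$ gives $\Lambda(\mu_1)\int\psi_1d>0$, a contradiction. Thus $\beta_2>\beta_1$, so $v_2\ge v_1$ and $\Lambda(\mu_2)<\Lambda(\mu_1)$.

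It remains to show that $\mu_c=\sup\{\mu:\Lambda(\mu)\le0\}$ is positive and finite. For $0\le\mu\le1$, Lemma 4 gives $V\le\mu-|X|1_{|X|\ge R}$ with a fixed $R$. Hence $\Lambda(\mu)\le\mu-c$, and $\mu_c>0$.

For $\mu>0$, we have $U''\le\alpha$ as long as $U\le\mu$. So $V\ge\mu-\alpha X^2$ on $|X|\le\ell=\sqrt{2\mu/\alpha}$. The trial function $\cos(\pi X/2\ell)$ on this interval gives
$$\Lambda(\mu)\ge\mu-\frac{\pi^2\alpha}{8\mu}-2\mu\Big(\frac13-\frac2{\pi^2}\Big)\ge0.4\,\mu-\frac C\mu ,$$
which is positive for large $\mu$. ∎

The central step is that the sign of $\Lambda$ controls all profiles, including time-dependent ones.

**Lemma 6.** *(a) Let $\mu<\mu_c$. Then $U_\mu$ is the only profile. Moreover, suppose a continuous function $p$ on $T\le0$ satisfies*
$$p_T=p_{XX}+(\mu-2U_\mu)p-\tilde\alpha(T),\qquad p(T,0)=0,\qquad|p_X|\le C, \tag{13}$$
*with $\tilde\alpha\in L^2_{\rm loc}$. Then $p=0$.*

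*(b) Let $\mu>\mu_c$. There are $c,\gamma>0$, depending only on $\mu$ and $C$, such that every profile satisfies*
$$\mathcal P(T+M,T)1_{[-1,1]}\ge ce^{\gamma M}\ \text{ on }[-1,1]\qquad(M\ge2).$$

*Proof.* Integrals are over $X>0$. Let $\psi>0$ be the ground state belonging to $\Lambda(\mu)$. Since $U_\mu$ increases to infinity, $\psi$ is even, decreasing on $X>0$, and decays faster than any exponential.

For two profiles $U_1,U_2$, define on $X>0$
$$p=U_2-U_1,\qquad r=\frac{w_1}{w_2},\qquad\Theta=r-1-\log r,\qquad Z=w_2-w_1+w_1\log r .$$
By Lemma 4, both $r$ and $1/r$ are at most $C(1+X^2)$. Also
$$0\le Z\le C(w_1+w_2)\Theta\le CX\Theta\le C(1+X^4),$$
and $Z$ is $C^1$ up to $X=0$, where it vanishes.

As a function of $(w_1,w_2)$, $Z$ is convex and homogeneous of degree one, with partial derivatives $\log r$ and $1-r$. Eq. 11 therefore gives
$$Z_T-Z_{XX}\le V_1Z+(V_2-V_1)(w_2-w_1)-2X\Theta=V_1Z-(p^2)_X-2X\Theta .$$
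The nonlinear term has become an exact derivative. Let $\Gamma(T,X)\ge0$ be even, nonincreasing on $X>0$, and rapidly decaying. Then $-\int\Gamma(p^2)_X=\int\Gamma_Xp^2\le0$. The boundary term $-\Gamma Z_X$ at $X=0$ is also nonpositive. Hence
$$\frac d{dT}\int\Gamma Z\le\int(\Gamma_T+\Gamma_{XX}+V_1\Gamma)Z-2\int\Gamma X\Theta. \tag{14}$$

(a) Take $U_1=U_\mu$ and $\Gamma=\psi$. Then $\frac d{dT}\int\psi Z\le\Lambda\int\psi Z$. Since $\Lambda<0$ and the integral is bounded as $T\to-\infty$, we get $Z=0$ and $U_2=U_\mu$.

Now let $p$ solve Eq. 13. Its odd part solves the equation without $\tilde\alpha$ and grows at most linearly. Since $\Lambda<0$, testing its absolute value against $\psi$ shows that it vanishes. So $\tilde w=p_X$ is odd, and
$$\tilde w_T=\tilde w_{XX}+V_\mu\tilde w-2w_\mu p .$$
The function $Z=\tilde w^2/w_\mu$ is again convex and homogeneous of degree one in its two arguments. The same calculation gives $Z_T-Z_{XX}\le V_\mu Z-2(p^2)_X$. As before $Z=0$, and so $p=0$.

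(b) Exchange the roles: let $U_1$ be the given profile and $U_2=U_\mu$. Let $\Gamma$ solve $\Gamma_T+\Gamma_{XX}+V_1\Gamma=0$ on $[0,M]$. Its terminal value is a fixed smooth even bump, nonincreasing on $X>0$ and bounded by $1_{[-1,1]}$. Since $V_1$ decreases on $X>0$, the maximum principle for $\Gamma_X$ shows that $\Gamma$ remains nonincreasing there. Thus
$$\frac d{dT}\int\Gamma Z\le-2\int\Gamma X\Theta,\qquad\frac d{dT}\int\Gamma\psi=-\Lambda\int\Gamma\psi-2\int\Gamma p\psi .$$

Put $\Psi(X)=\int_X^\infty\psi$. For every $\eta>0$ we have $|r-1|\le\eta+C_\eta\Theta$. Monotonicity of $\Gamma$ gives
$$\int\Gamma|p|\psi\le\int\Gamma w_\mu|r-1|\Psi\le C\eta\int\Gamma\psi+C_\eta\int\Gamma X\Theta .$$
The last step uses $w_\mu\Psi\le CXe^{-X}$ and $\int\Gamma Xe^{-X}\le C\int_0^1\Gamma\le C\int\Gamma\psi$.

Now $\Lambda>0$. Choosing $\eta$ small and then $K$ large, we obtain
$$\frac d{dT}\int\Gamma(\psi+KZ)\le-\gamma\int\Gamma(\psi+KZ).$$
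It follows that $\int\Gamma(0,X)(1+X^4)\ge ce^{\gamma M}$.

Because $V_1\le C-|X|$, the Feynman–Kac formula gives $\mathcal P(1,0)(1+X^4)\le Ce^{-|X|/2}$. By duality and monotonicity, $\int_0^1\Gamma(1,X)\ge ce^{\gamma M}$. By duality again, $\mathcal P(M,1)1_{[-1,1]}$ has mass at least $ce^{\gamma M}$ on $[-1,1]$. The kernel of $\mathcal P(M+1,M)$ is bounded below on $[-1,1]^2$, which gives the claim for $T=1$. The class of profiles is invariant under time shifts. ∎

We now return to nonzero frequency. Decay of perturbations that are independent of the trajectory is the usual mean-field stability criterion [2,5]. Entrainment requires more, because a perturbation correlated with the trajectory could excite a collective oscillation. The second statement of Lemma 6a rules this out.

**Proposition 7.** *For the parameters in part (a) of the Theorem, Eq. 4 has a $2\pi/\omega$-periodic solution $\xi^*$ that attracts every trial exponentially. Along $\xi^*$, every solution of the linearized equation satisfies $|\delta_t|\le Ce^{-\gamma(t-s)}|\delta_s|$ for $t\ge s$. Here $C,\gamma>0$ may depend on $I$ and $\omega$.*

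*Proof.* We first prove the linear estimate uniformly over all entire solutions. Suppose it fails along a sequence of parameters with $\omega\to0$.

If $I\to\infty$, then eventually $g^2\sup_xE\phi'(m_t+x)^2\le1/4$. Since $H$ is independent of $\theta$, this gives $|\mathcal J(\phi'(x_t)\delta)|\le|\delta|/2$, and the estimate holds. So we may assume that $I$ is bounded, and Lemma 3 applies.

Put $\rho_t=\langle\xi_t,\delta_t\rangle$. Eqs. 4 and 9 give
$$\dot\rho=(f'(q)-1)\rho-\langle\dot\xi,\dot\delta\rangle,\qquad\frac d{dt}|\delta|^2+|\dot\delta|^2=(\chi(q)-1)|\delta|^2+O(\rho^2). \tag{15}$$
Here $f'(q)\le1-c$, $|\dot\xi|\le C\varepsilon^2$ and $|\dot\delta|\le C|\delta|$. For a large constant $K$, the quantity $\mathcal N=|\delta|^2+K\rho^2$ is comparable to $|\delta|^2$ and satisfies
$$\dot{\mathcal N}+|\dot\delta|^2+\rho^2\le(\chi_*-1+C\varepsilon^4)|\delta|^2. \tag{16}$$
This proves the estimate when $\chi_*\le1-\varepsilon^2$. By the definition of $y_c$, we are left with a subsequence on which $(\chi_*-1)/\varepsilon^2\to\mu\in[-1,\mu_c)$.

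Failure of the estimate implies that $e^{\varepsilon^4t}\mathcal N(t)/\mathcal N(0)$ is unbounded over all solutions and all $t\ge0$. It is bounded for $t\le\varepsilon^{-3}$, so for some solution it reaches a running maximum at a later time. After a shift and a normalization,
$$\mathcal N(0)=1,\qquad\mathcal N\le2\ \text{ on }[-\varepsilon^{-3},0].$$
By Eq. 15, $\rho=O(\varepsilon^2)$ on $[-\varepsilon^{-3}/2,0]$. By Eq. 16, $\int|\dot\delta|^2dt$ is bounded over bounded intervals of $T$. By Lemma 6a, $U_\varepsilon\to U_\mu$.

Set $p_\varepsilon(t,s)=\varepsilon^{-1}\langle\delta_t,\xi_t-\xi_s\rangle$. It vanishes at $X=0$, and $|\partial_Xp_\varepsilon|\le C$. Gaussian integration by parts gives
$$\mathcal Dp_\varepsilon=Wp_\varepsilon+\frac{\rho_t}\varepsilon\Big(f'(q_t)-W-g^2E\phi''(x_t)\phi(x_s)\Big)-\frac{\langle\dot\xi_t,\dot\delta_t\rangle}\varepsilon .$$
The bracket vanishes at $(u,q_t,q_s,\vartheta)=(0,q_*,q_*,0)$, so the middle term is $O(\varepsilon^3(1+X^2))$. The last term is $\varepsilon^2$ times a function of $T$ that is bounded in $L^2_{\rm loc}$.

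Also $\partial_t\partial_sp_\varepsilon=O(\varepsilon|\dot\delta_t|)$, so $\partial_Tp_\varepsilon$ is bounded in $L^2_{\rm loc}(dT)$, locally uniformly in $X$. The functions $p_\varepsilon$ are therefore equicontinuous, and every limit solves Eq. 13. By Lemma 6a, $p_\varepsilon\to0$ locally uniformly.

Now let $k(t,s)=\langle\delta_t,\delta_s\rangle$. Two integrations by parts give $\mathcal Dk=Wk+\mathcal E$, where $\mathcal E$ is a bounded quadratic form in the inner products of $\delta_t,\delta_s$ with $\xi_t,\xi_s$. Thus
$$|\mathcal E|\le C\big(\rho_t^2+\rho_s^2+\varepsilon^2p_\varepsilon(t,s)^2+\varepsilon^2p_\varepsilon(s,t)^2\big).$$
So $\mathcal E/\varepsilon^2$ is at most $C(1+X^2)$ and tends to zero locally uniformly.

Iterate $k=Q(Wk+\mathcal E)$ for $\lfloor M/\varepsilon^2\rfloor$ steps from $(0,0)$. Cutting off the integrals at time $-\varepsilon^{-3}/2$ makes an exponentially small error. The terms containing $\mathcal E$ tend to zero by dominated convergence. Since $|k|\le2$, Eq. 12 yields
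$$1=\lim k(0,0)\le2\,[\mathcal P(0,-M)1](0).$$
The right side tends to zero as $M\to\infty$, because $\Lambda(\mu)<0$. This contradiction proves the linear estimate.

Fix the parameters, and choose $L_0$ so that $|\delta_{t+L_0}|\le|\delta_t|/4$ along all entire solutions. The ball of radius $\max(\sigma,g\sup|\phi|)$ in $H$ is forward invariant. By compactness, the same bound with $1/2$ holds, after a fixed time, along every solution starting in this ball.

A high power of the period map is therefore a contraction of the ball. Its unique fixed point is also fixed by the period map, and gives $\xi^*$. A trial obeys Eq. 4 with an added forcing of size $O(e^{-t})$, so it converges exponentially to $\xi^*$. ∎

We turn to the other side of the transition.

**Proof of part (b).** Let $W$ be computed along a trial, and start $\delta$ from a unit vector of $H_0$ orthogonal to $\xi_0$. The orthogonal complement of $\{\xi_s\}$ in $H$ is invariant under the linearized equation. Hence $\delta$ stays independent of $x$, and $k=\langle\delta_t,\delta_s\rangle$ satisfies
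$$e^{t+s}k(t,s)=k(0,0)+\int_0^t\!\!\int_0^se^{t'+s'}W(t',s')\,k(t',s')\,ds'\,dt'. \tag{17}$$
In particular $k>0$, and $k\ge Q(Wk)$ if we extend $k$ by zero to negative times.

It suffices to consider sequences with $\omega\to0$ and $(\chi_*-1)/\varepsilon^2\to\mu\in(\mu_c,\infty)$. Let $B_r=\{r\le T\le r+1,\ |X|\le1\}$. Choose $M$ large and then $\nu>0$ small. We claim that, for small $\varepsilon$ and all $r\ge r_0(\varepsilon)$,
$$\big(Q(W-\nu\varepsilon^2)\big)^n1_{B_r}\ge2\quad\text{on }\{r+M\le T\le r+2M,\ |X|\le1\}, \tag{18}$$
where $n=\lfloor(T-r-\frac12)/\varepsilon^2\rfloor$.

If the claim fails, let $r\to\infty$ to obtain entire solutions, and then let $\varepsilon\to0$ to obtain a profile. By Eq. 12 and Lemma 6b, the left side of Eq. 18 has limit at least $ce^{\gamma M-2\nu M}$. This exceeds $2$ by our choice of $M$ and $\nu$, which proves the claim. A lower bound for $k$ on $B_r$ thus doubles in every further time $M/\varepsilon^2$, so $|\delta_t|$ grows exponentially.

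For two trials, put instead $k=\langle\xi_t,\xi_s\rangle-\langle\xi_t,\xi'_s\rangle$, so that $|\xi_t-\xi_t'|^2=2k(t,t)$. Regard $g^2E\phi(x_t)\phi(x_s)$ as a function of the covariance at fixed variances. It is increasing, has bounded second derivative, and has slope $W$ at $\langle\xi_t,\xi_s\rangle$. So Eq. 17 holds with $W$ replaced by a positive secant slope $\widetilde W\ge W-C|k|$, and again $k>0$.

For a small $\bar k>0$, monotonicity also gives
$$k\ge Q\big[(W-\nu\varepsilon^2)\min(k,\bar k)\big].$$
Suppose $k\ge k_1$ on $B_r$, where $k_1\le\bar ke^{-CM}$. The first $n$ iterates of $k_11_{B_r}$ under $Q(W-\nu\varepsilon^2)$ stay below $\bar k$, so each is a lower bound for $k$. Eq. 18 again doubles the bound. Hence $\liminf k(t,t)>0$. Lemma 2 identifies these quantities with the large-$N$ limits in the definition of chaos. ∎

**Proof of part (c).** Since $S$ has mean zero, $|m_t|\le CI/\omega$. Suppose the network is entrained. By Lemma 2, two mean-field trials approach the same $2\pi/\omega$-periodic solution $\xi^*$.

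This solution varies by $O(1/\omega)$. Averaging Eq. 4 over a period gives $|\xi^*_0-\mathcal J\phi(\xi^*_0)|\le C(1+I)/\omega$. If $(1+I)/\omega$ is small, $|\xi_0^*|^2$ is therefore close to $0$ or to $q_0$. The undriven $\chi$ exceeds $1$ at both values.

It follows that $\widetilde W\ge1+c$ for all $t,s$ beyond some $t_1$. Iterating Eq. 17 for the two trials gives
$$k(t,t)\ge\sigma^2e^{-2t}\sum_j\frac{(1+c)^j(t-t_1)^{2j}}{j!^2}\longrightarrow\infty,$$
which is impossible. ∎

It remains to pass from Proposition 7 to a finite network observed for infinite time. We condition on a long initial stretch of the trajectory, as in [12], and show that the flow contracts on a whole ball around its endpoint.

We use Theorem 2.1 of [13]. Let $\mathcal X=A_0+\sum g_iA_i$ be a self-adjoint $d\times d$ matrix with independent standard Gaussian $g_i$. Let $\mathcal X_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular variables. Put $\mathsf v^2=\|\mathrm{Cov}\,\mathcal X\|_{\rm op}$ and $\mathsf s^2=\|\sum_{i\ge1} A_i^2\|_{\rm op}$. Then, with probability at least $1-e^{-t^2}$, the spectrum of $\mathcal X$ lies within distance
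$$C\big(\sqrt{\mathsf{vs}}\,(\log d)^{3/4}+\mathsf vt\big) \tag{19}$$
of the spectrum of $\mathcal X_{\rm free}$.

**Proof of part (a).** Fix $I$ and $\omega$. We choose, in this order, a large multiple $L$ of the period, a small step $\Delta=L/n$, a small $\eta$, and a large multiple $t_0$ of the period. Then we let $N\to\infty$. Constants $C$ do not depend on these choices.

For diagonal matrices $D=(D_0,\dots,D_{n-1})$ with entries in $[0,1]$, put
$$Y_D(j,i)=(1-\Delta+\Delta JD_{j-1})\cdots(1-\Delta+\Delta JD_i).$$
Along a solution $z$ of Eq. 1 on $[t_0,t_0+L]$, let $D_j[z]$ be the average of $\phi'(z)$ over the $j$th step. The derivative of the time-$L$ map $\Phi$ differs from $Y_{D[z]}(n,0)$ by $O_L(\Delta)$ in operator norm.

Let $d_j\in L^2(\Omega)$ be the corresponding averages along $m+\xi^*$. By Proposition 7, a fine Euler scheme for the trial $x$ gives a computation with outputs $D_j^0$ within $\eta$ of $D_j[x]$, whose limits are within $\eta$ of $d_j$. Call $D$ *admissible* if $\|D_j-D^0_j\|\le2\eta$ for all $j$. We claim that, with high probability,
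$$\sup_{D\ \rm admissible}\|Y_D(n,0)\|_{\rm op}\le C(1+L)^3e^{-\gamma L}. \tag{20}$$

This suffices. For large $L$, it makes $\Phi$ a $\frac12$-Lipschitz map on a ball around $x(t_0)$ whose radius does not depend on $t_0$. For large $t_0$, the points $x(t_0+L)$, $x(t_0+2\pi/\omega)$ and $x'(t_0)$ are arbitrarily close to the center, by Proposition 7 and Lemma 2. So $\Phi$ has a unique fixed point in the ball, close to the center, and it attracts both trials exponentially. Its image under the period map is a fixed point of $\Phi$ in the same ball, and therefore equals it.

To prove Eq. 20, let $f_1,\dots,f_\ell$ be the vectors multiplied by $J$ in the computation. As in Lemma 2, we may take their limits to be orthonormal. Let $\Pi$ project onto their span, let $J'$ be an independent copy of $J$, and write
$$J=\tilde J+\mathcal R,\qquad\tilde J=J(1-\Pi)+J'\Pi,\qquad\mathcal R=(J-J')\Pi .$$
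Then $\tilde J$ has the law of $J$ and is independent of $D^0$, and $\|\mathcal R\|_{\rm op}\le6g$ with high probability. If $\tilde Y_D$ denotes the product formed with $\tilde J$, then
$$Y_D(n,0)=\tilde Y_D(n,0)+\Delta\sum_jY_D(n,j+1)\,\mathcal R\,D_j\,\tilde Y_D(j,0).$$
Eq. 20 therefore follows from two bounds, uniform over admissible $D$:
$$\|Y_D(n,j)v\|\le Ce^{-\gamma(n-j)\Delta}\|v\|\qquad(v\in\operatorname{range}\mathcal R), \tag{21}$$
$$\|\tilde Y_D(j,0)\|_{\rm op}\le C(1+L)^2e^{-\gamma j\Delta}. \tag{22}$$

*Proof of Eq. 21.* Up to $o(1)$, the vectors $J'f_a$ are further independent Gaussian inputs. The range of $\mathcal R$ is thus spanned by finitely many vectors whose limits are orthogonal elements of $H$ with variance $2g^2$. By Lemma 2, the action of $Y_{D^0}(j,i)$ on these vectors converges to the corresponding product on $H$.

The $L^2$ and $L^4$ norms are equivalent on $H$. So, for small $\Delta$ and $\eta$, this product is arbitrarily close in operator norm to the linearized flow along $\xi^*$. Proposition 7 now gives Eq. 21 for $D^0$.

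To replace $D^0$ by $D$, telescope the difference into terms
$$Y_D(n,i+1)\,\Delta J(D_i-D_i^0)\,Y_{D^0}(i,j)v .$$
The last vector has a Gaussian limit with bounded variance, uniformly over unit vectors $v$ in the finite-dimensional range. By Eq. 3, these terms are arbitrarily small when $\eta$ is small.

*Proof of Eq. 22.* Condition on $D^0$. An admissible $D_j$ differs from $D_j^0$ by more than $\sqrt\eta$ in at most $4\eta N$ entries. Choosing these entries and rounding their values shows that the admissible set has a $C\sqrt\eta$-net in operator norm. The net has size $e^{c(\eta)N}$, where $c(\eta)\to0$ as $\eta\to0$. It therefore suffices to prove Eq. 22 for a single $D$, with failure probability $e^{-cN}$ and $c$ independent of $\eta$.

We first bound the free model. Let $\ell_{ab}$ be free creation operators and $E_{ab}$ matrix units. Then $\tilde J_{\rm free}=J_++J_-$, where
$$J_+=\frac g{\sqrt N}\sum E_{ab}\otimes\ell_{ab},\qquad J_-=\frac g{\sqrt N}\sum E_{ab}\otimes\ell_{ab}^* .$$
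For a diagonal matrix $B$, with $\operatorname{tr}$ the normalized trace,
$$J_+^*BJ_+=J_-BJ_-^*=g^2\operatorname{tr}B,\qquad J_-BJ_+=g^2B/N. \tag{23}$$
Up to $O(1/N)$, only words with every $J_+$ to the left of every $J_-$ survive. Writing $Y^\pm$ for the products formed with $J_\pm$, we get
$$Y_{\rm free}(j,0)=Y^+(j,0)+\Delta\sum_{i<j}Y^+(j,i+1)\,J_-D_i\,Y^-(i,0)+O(1/N).$$

By Eq. 23, the part of $Y^\pm(j,i)$ of degree $r$ in $J_\pm$ has squared norm at most $Cs_r$, where
$$s_r=\Delta^{2r}(1-\Delta)^{2(j-i-r)}\sum_{l,l'}\prod_{a=1}^rg^2\operatorname{tr}(D_{l_a}D_{l'_a}).$$
Here $l,l'$ run over increasing $r$-tuples in $[i,j)$. For $Y^+$, the earliest pair of diagonal factors is not traced. This costs only the constant $C$, since the traces are bounded below.

For small $\Delta$ and $\eta$, the sum $\sum_rs_r$ is arbitrarily close to the series obtained by iterating Eq. 17 along $\xi^*$. That series is $|\delta_{j\Delta}|^2$ for a perturbation started at time $i\Delta$ from a unit vector of $H_0$. Hence $\sum_rs_r\le Ce^{-2\gamma(j-i)\Delta}$.

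Also $\sqrt{s_r}\le(gL)^r/r!$, so degrees above $C(1+L)$ contribute at most $e^{-\gamma L}$. Cauchy–Schwarz over the remaining degrees gives $\|Y^\pm(j,i)\|_{\rm op}\le C\sqrt{1+L}\,e^{-\gamma(j-i)\Delta}$. Therefore
$$\|Y_{\rm free}(j,0)\|_{\rm op}\le\kappa_j:=C(1+L)^2e^{-\gamma j\Delta}.$$

Finally we linearize, as in [14]. Let $\mathcal A$ be the block bidiagonal matrix with identity blocks on the diagonal and blocks $-(1-\Delta+\Delta\tilde JD_i)$ below it. The $(j,0)$ block of $\mathcal A^{-1}$ is $\tilde Y_D(j,0)$. With $P_i$ the projection on block $i$, the matrix
$$\mathcal X_\lambda=\begin{pmatrix}\lambda P_0&\mathcal A\\ \mathcal A^{*}&\lambda P_j\end{pmatrix}$$
is singular exactly when $1/\lambda$ is a singular value of $\tilde Y_D(j,0)$.

For $0\le\lambda\le1/(2\kappa_j)$, block elimination shows that the free version of $\mathcal X_\lambda$ has an inverse bounded in terms of $L$ and $n$. Here $\mathsf v^2=O(1/N)$ and $\mathsf s=O(1)$. Apply Eq. 19 on a fixed fine grid of $\lambda$, with $t$ a small multiple of $\sqrt N$. With probability $1-e^{-cN}$, where $c=c(L,n)$, all these $\mathcal X_\lambda$ are invertible. Thus $\|\tilde Y_D(j,0)\|_{\rm op}<2\kappa_j$. This proves Eq. 22 and completes the proof of the Theorem. ∎

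The Theorem accounts for the kind of double transition that appears in Fig. 3c of [4]. Fix an amplitude slightly below $I_0$, and put $\omega_I=((I_0-I)/y_c)^{3/2}$. The network is chaotic at frequency $\omega_I/2$. It is entrained from $2\omega_I$ up to a frequency that does not depend on $I$, and it loses entrainment at high frequency. A stimulus below the static threshold thus suppresses chaos once it is slowly modulated.

Earlier results on the resonance come from simulations and numerical solutions of mean-field equations [4,6,7]. Engelken et al. [7] also derived quasi-static and high-frequency approximations, and noted that the quasi-static one does not capture the minimum. The Schrödinger operator that defines $\Lambda$ is a scaling limit of the one introduced in [2] and applied to driven networks in [5]. Rigorous mean-field limits on bounded time intervals go back to [15]. The equation $v''=v^2-X^2$, which is the case $\beta=0$ in Lemma 5, was studied by Holmes [16] in combustion theory. The functional in Lemma 6 combines the generalized relative entropy of [17] with the logarithmic Lyapunov function of Lotka–Volterra systems.

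Several questions remain. Oddness of $\phi$ is used in Lemmas 1 and 3, so the asymmetric response functions of [4] are not covered. Chaos is proved with $N\to\infty$ taken first, and only in a window of width $O(\omega^{2/3})$ below the transition. We have not located the minimum of $I_c$ or shown that it is unique. Within these limits, the result has a simple experimental reading. A preferred frequency for the suppression of variability need not signal an oscillator in the circuit. It already arises from the decorrelation of neuronal gains by the stimulus, and in that case the exponent $2/3$ is the same for every gain, response function and waveform considered here.
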